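# Minimax Regret of Approximate Policy Iteration around the Post-decision State for Resource Allocation Problems with Continuous, Multidimensional States and Actions

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how much reward must be lost while learning to control a resource allocation process from a single trajectory. The contribution is known and strongly concave in the resources moved. The transition law is unknown, uniformly ergodic, has a bounded density, and depends with Hölder smoothness $\beta\ge2$ on a $d$-dimensional post-decision state. We assume no concavity of the value function, no margin condition and no coverage of the post-decision states. Up to logarithmic factors, the minimax regret over $T$ periods is $T^\alpha$, where

$$\alpha=\max\left\{\frac{\beta+d}{3\beta+d-2},\ \frac{2\beta+d-2}{5\beta+d-6}\right\}.$$

The rate is attained by an approximate policy iteration algorithm with kernel smoothing. It is polynomially faster than the usual nonparametric rate whenever $\beta>2$, falls below $\sqrt T$ exactly when $\beta>d+2$, and approaches $T^{2/5}$ as the smoothness grows.

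## 1 Introduction

We study the cost of learning in infinite horizon Markov decision processes whose states and actions are continuous vectors. In resource allocation, the immediate effect of a decision is known, and only what happens afterwards has to be learned. It is therefore natural to estimate the value of the post-decision state. This also suggests that little experimentation should be needed, because the noise in the system already spreads the post-decision states around.

Ma & Powell (2010) builds three on-policy algorithms on the post-decision state, with the aim of avoiding the sampling of multidimensional actions. One extends the kernel averaging of Ormoneit & Sen (2002), and another smooths finite horizon rewards. No regret bound is given. Moreover, the analysis of kernel averaging assumes that every policy gives the post-decision state an invariant density bounded away from zero (their assumption 4.1.d). This sets aside the question of exploration, and it fails in the resource model: a policy that rounds one resource level to a lattice has no such density. The paper thus leaves open how much of the learning the noise can do, and what the rest must cost.

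Our objective is to answer this question up to logarithmic factors. When moving resources has strongly diminishing returns, we prove that the minimax regret is $T^\alpha$, with

$$\alpha=\begin{cases}\dfrac{\beta+d}{3\beta+d-2},&2\le\beta\le d+2,\\[3mm]\dfrac{2\beta+d-2}{5\beta+d-6},&\beta\ge d+2.\end{cases}\tag{1}$$

The bound does not depend on the dimension of the decision or on information that is dropped from the post-decision state. Without diminishing returns, the model contains the Hölder bandit problem, whose exponent is $(\beta+d)/(2\beta+d)$ (see Liu et al. (2021)). For $d=2$ the exponents compare as follows.

| $\beta$ | 2 | 3 | 4 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Hölder bandit | 2/3 | 5/8 | 3/5 | 5/9 | 1/2 |
| Equation (1) | 2/3 | 5/9 | 1/2 | 4/9 | 2/5 |

A rough calculation explains the limit $2/5$. An isolated strip of states of width $r$ is visited $rT$ times. Learning the slope of the value function there costs about $\sqrt{rT}$ if we perturb decisions, and about $r^{-2}$ if we rely on the spread of the states. The two costs meet at $T^{2/5}$. A similar tradeoff appears in parametric pricing with offline data (Bu et al. (2022)). An optimal algorithm has to combine both sources of information at every scale.

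Three lines of earlier work are closest to ours. The first bounds regret in smooth or kernel-based continuous MDPs (Domingues et al. (2021), Maran et al. (2024), Hu & Simchi-Levi (2026)). These model classes contain bandit problems, so their worst-case regret is at least of order $\sqrt T$. The second obtains faster rates from margin, stability or related regularity conditions on the unknown problem (Hu et al. (2022), Duan & Wainwright (2024), Wang et al. (2026)). In our setting the only curvature is in the known contribution, and the objective of the greedy step may be flat or have many maximizers. The third shows that noise can replace exploration. This is known for parametric models (Cassel et al. (2020), Bastani et al. (2021), Wang et al. (2025)) and for models whose unknown part is unaffected by decisions (Liang et al. (2026)). Here the unknown law depends nonparametrically on the post-decision state. To our knowledge, both rates in (1) are new.

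Section 2 gives the model and a bound for policy iteration. Section 3 proves two geometric estimates. Section 4, which contains the main argument, uses them to analyze a policy improvement routine. Section 5 places the routine inside policy iteration, section 6 proves the matching lower bound, and section 7 concludes.

## 2 Mathematical preliminaries

Fix $d\ge1$, $\beta\ge2$, a discount factor $\gamma\in(0,1)$, a constant $L\ge2$ and a horizon $T\ge3$. Put $\bar L=L/(1-\gamma)$. A *constant* depends only on $d,\beta,\gamma,L$. We write $\lesssim$ for an inequality up to a constant factor, and $\lessapprox$ when a constant power of $\log T$ is also allowed.

The Hölder norm $\|F\|_\beta$ of a function on $\mathbb R^d$ is the sum of the sup norms of its derivatives of order at most $\lceil\beta\rceil-1$ and the $(\beta-\lceil\beta\rceil+1)$-Hölder seminorms of the highest ones. Let
$$\mathcal F=\{F:\|F\|_\beta\le\bar L\}.$$
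Functions in $\mathcal F$ have uniformly Lipschitz gradients. Let $p$ be the dimension of the space of polynomials on $\mathbb R^d$ of degree less than $\beta$.

### 2.1 Markov decision process and post-decision state

The state is $x=(z,\xi)$. The vector $z\in[0,1]^d$ holds resource levels and any persistent information. The variable $\xi$ takes values in a standard Borel space and holds information that matters only in the current period. The decision $u$ lies in a compact convex subset $\mathcal U$ of a Euclidean space. The post-decision state is
$$x^u=z+Bu,$$
where $B\neq0$ is a matrix. The next state is drawn from $P(\cdot|x^u)$, where $P(\cdot|y)$ is defined for all $y\in\mathbb R^d$. Let $z^\perp$ be the component of $z$ orthogonal to the range of $B$.

**Assumption 2.1** *We have $|Bu|\le L$ on $\mathcal U$. The contribution $C(x,u)\in[0,1]$ is measurable, continuous in $u$, and of the form*
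$$C(x,u)=C_0(x)+C_1(z^\perp,\xi,u),$$
*where $u\mapsto C_1(z^\perp,\xi,u)+|Bu|^2/(2L)$ is concave.*

A policy $\pi$ is a measurable map from states to decisions. We write $P_\pi$ for its transition kernel on states, $v^\pi$ for its discounted value, and $V^\pi=Pv^\pi$ for its post-decision value, where $Pf(y)=\int f(x)P(dx|y)$. The optimal values are $v^*$ and $V^*$.

### 2.2 The transition law

**Assumption 2.2** *There are probability measures $\nu$ and $\nu_0$ with $\nu(dz,d\xi)\le L\,dz\,\nu_0(d\xi)$ such that:*

*a. $\|Pf\|_\beta\le L\|f\|_\infty$ for every bounded measurable $f$.*

*b. $P(\cdot|y)\le L\nu$ for every $y$.*

*c. For some positive integer $m_0\le L$, every policy satisfies $P_\pi^{m_0}(x,\cdot)\ge\nu/L$ for all $x$.*

Part c is a uniform Doeblin condition on the pre-decision chain. It implies that each policy has an invariant law $\mu_\pi$, and that $P^t_\pi(x,\cdot)$ is within $(1-1/L)^{\lfloor t/m_0\rfloor}$ of it in total variation (Meyn & Tweedie (1993), chapter 16). By parts b and c,
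$$\nu/L\le\mu_\pi\le L\nu.\tag{2}$$

Remark: For example, the assumption holds for large $L$ if $\xi$ is independent noise and the next $z$ is obtained by reflecting $x^u+W$ into the cube, where $W$ has a smooth, compactly supported density that is positive on a large enough ball. In general the support of $\nu$ may be irregular, and different policies may visit disjoint sets of post-decision states.

### 2.3 Regret

For a continuous function $F$ on $\mathbb R^d$, define the gap of a decision by
$$\Gamma_F(x,u)=\max_{u'\in\mathcal U}\{C(x,u')+F(x^{u'})\}-C(x,u)-F(x^u),$$
and let $\Gamma^*=\Gamma_{\gamma V^*}$. An algorithm knows $C,B,\mathcal U$, the constants and $T$, but not $P$ or $\nu$. It controls one trajectory, without resets. Its regret is
$$R_T=\mathbb E\sum_{t=0}^{T-1}\Gamma^*(x_t,u_t).$$
By telescoping, $R_T$ differs by at most $1/(1-\gamma)$ from $\mathbb E\sum_{t<T}[(1-\gamma)v^*(x_t)-C(x_t,u_t)]$, the discounted regret of Liu & Su (2020).

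Both the upper and the lower bound lead to the following description of $\alpha$. For $n\ge1$ put
$$h_0=n^{-1/(3\beta+d-2)},\qquad h_1=n^{-1/(5\beta+d-6)},\qquad \Psi_n(h)=\sqrt n\,h^{(\beta-d-2)/2}.$$
Then $h_0\le h_1$, and since $\Psi_n$ is monotone,
$$\Psi_n(h_0)=h_0^{-\beta-d}=nh_0^{2\beta-2},\qquad \Psi_n(h_1)=h_1^{-(2\beta+d-2)},\qquad \max_{[h_0,h_1]}\Psi_n=n^\alpha.\tag{3}$$

### 2.4 Policy iteration

Let $\epsilon(\pi)=\int(v^*-v^\pi)\,d\nu$. The next lemma is a standard consequence of the performance difference identity of Kakade & Langford (2002).

**Lemma 2.1 (Approximate policy improvement)** *For any policies $\pi,\pi'$,*
$$\epsilon(\pi')\le(1-1/\bar L)\,\epsilon(\pi)+\bar L\int\Gamma_{\gamma V^\pi}(x,\pi'(x))\,\nu(dx).$$
*Moreover, $\|V^*-V^\pi\|_\infty\le L\epsilon(\pi)$ and $\Gamma^*(x,\pi(x))\le v^*(x)-v^\pi(x)$.*

Proof:

Let $A(x)=\max_u\{C(x,u)+\gamma V^\pi(x^u)\}-v^\pi(x)\ge0$. The measure $\nu_{\pi'}=\sum_{t\ge0}\gamma^t\nu P_{\pi'}^t$ lies between $\nu$ and $\bar L\nu$. Telescoping gives
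$$\int(v^{\pi'}-v^\pi)\,d\nu=\int\big[A(x)-\Gamma_{\gamma V^\pi}(x,\pi'(x))\big]\,\nu_{\pi'}(dx).$$
An optimal policy exists by compactness and continuity in $u$. Taking it as $\pi'$ gives $\epsilon(\pi)\le\bar L\int A\,d\nu$. Substituting this into the identity for a general $\pi'$ proves the first claim. The other two follow from assumption 2.2.b and from $V^*\ge V^\pi$. ∎

## 3 Near-optimal decisions and level sets

In this section and the next, $\mu$ is any probability law on states with
$$\mu(dz,d\xi)\le L^2\,dz\,\nu_0(d\xi).\tag{4}$$

We first show that few states have two nearly optimal decisions that lead far apart, even when $F$ is not concave. The estimate is related to bounds on the nearly singular set of a convex function in optimal transport (Carlier et al. (2025)). We need it localized in the post-decision space.

**Lemma 3.1 (Volume of near ties)** *Let $F\in\mathcal F$, let $K\ge1$ be a constant, and let $Q$ be a cube of side $\rho\ge\sqrt\Delta>0$. Put $N(x)=\{x^u:\Gamma_F(x,u)\le K\Delta\}$. Suppose every state in a measurable set $S$ satisfies*
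$$N(x)\cap Q\ne\emptyset,\qquad\max\{\operatorname{diam}N(x),\sqrt\Delta\}\ge\rho.$$
*Then $\mu(S)\lesssim\Delta\rho^{d-2}$.*

Proof:

Identify the range of $B$ isometrically with $\mathbb R^k$, and write $z=\zeta+z^\perp$. On $S$, the component $z^\perp$ lies in a set of $(d-k)$-dimensional volume $O(\rho^{d-k})$. By (4), it suffices to fix $z^\perp$ and $\xi$ and show that the possible $\zeta$ have volume $O(\Delta\rho^{k-2})$.

Let $f(\zeta)=F(\zeta+z^\perp)$, and let $c_1\ge1$ be a Lipschitz constant for $\nabla f$. For a move $b\in B\mathcal U$, put
$$\bar c(b)=\max\{C_1(z^\perp,\xi,u):Bu=b\}.$$
This function is upper semicontinuous and $1/L$-strongly concave. Hence the maximizer $b^*(g)$ of $\bar c(b)+g\cdot b$ is $L$-Lipschitz in $g$. Call $b$ *good at $\zeta$* if it maximizes $\bar c(b)+f(\zeta+b)$ to within $K\Delta$.

Let $b$ be good at $\zeta$, let $g=\nabla f(\zeta+b)$, and let $r=|b-b^*(g)|$. Moving a fraction $\tau$ of the way from $b$ to $b^*(g)$ gains at least $\tau r^2/(2L)-c_1\tau^2r^2/2$. Taking $\tau=1/(2Lc_1)$ gives
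$$|b-b^*(\nabla f(\zeta+b))|\lesssim\sqrt\Delta.\tag{5}$$

Fix $y_0$ in the projection of $Q$ on $\mathbb R^k$, and let $b_0=b^*(\nabla f(y_0))$. By (5), a good move $b$ that leads into $Q$ satisfies $|b-b_0|\lesssim\rho$. Therefore $\zeta$ lies in a fixed cube $D$ of side $O(\rho)$ centered at $y_0-b_0$. This proves the lemma when $\rho\le c_2\sqrt\Delta$, for any constant $c_2$.

Now let $\rho>c_2\sqrt\Delta$, with $c_2$ large. There is a second good move $b'$ with $\ell\le|b-b'|<2\ell$ for some $\ell\in\{\rho/2,\rho,2\rho,\dots\}$. By (5), $|\nabla f(\zeta+b)-\nabla f(\zeta+b')|\ge\ell/(2L)$. So for some coordinate $i$ and a constant $c_3>0$,
$$|\partial_if(\zeta+b)-\partial_if(\zeta+b')|\ge c_3\ell.$$
We bound the volume of such $\zeta$ for fixed $\ell$ and $i$. Choose a constant $c_4$ so that both moves always lie within $c_4\ell$ of $b_0$. Define
$$\Phi(\zeta)=\max\{\bar c(b)+f(\zeta+b):b\in B\mathcal U,\ |b-b_0|\le c_4\ell\}.$$
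Let $t=(2K+1)\Delta/(c_3\ell)\lesssim\rho$, let $\mathbf e_i$ be the $i$-th unit vector, and put
$$\Sigma(\zeta)=\Phi(\zeta+t\mathbf e_i)+\Phi(\zeta-t\mathbf e_i)-2\Phi(\zeta)+c_1t^2.$$
Using a maximizer for $\Phi(\zeta)$ at both shifted points shows that $\Sigma\ge0$ everywhere. At the points being counted, we use $b$ at one shifted point and $b'$ at the other, and obtain $\Sigma\ge c_3\ell t-2K\Delta=\Delta$.

On the $t$-neighborhood of $D$, every move in the definition of $\Phi$ satisfies $|\zeta+b-y_0|\lesssim\ell$. Thus $\Phi(\zeta)-\nabla f(y_0)\cdot\zeta$ is $O(\ell)$-Lipschitz there. The integral of its second difference along a segment in direction $i$ telescopes to two end terms of size $O(\ell t^2)$. Consequently
$$\int_D\Sigma\lesssim\ell t^2\rho^{k-1}+t^2\rho^k\lesssim\ell t^2\rho^{k-1}.$$
By Markov's inequality, the volume in question is $O(\Delta\rho^{k-1}/\ell)$. Summing over $i$ and $\ell$ completes the proof. ∎

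The second estimate says that a function close to a polynomial can be both small and steep only on a thin set. Put $\eta=1/(64p^2\sqrt d)$. The *$\rho$-grid* is the partition of $\mathbb R^d$ into half-open cubes of side $\rho$.

**Lemma 3.2 (Level set bound)** *Let $0<\rho\le h$ and $0<\Delta\le a$. Let $e=q+r$, where $q$ is a polynomial of degree less than $\beta$ and $r$ is $(\eta\Delta/\rho)$-Lipschitz on $\mathbb R^d$. Let $D$ be a cube of side at most $h$, and suppose $|e|\le M$ on the concentric cube of side $7h$. Then the set*
$$\Big\{y\in D:\ |e(y)|\le2a,\ \ |q(y)-q(y')|\ge\frac{\Delta}{8p^2}\text{ for some }y'\text{ with }|y-y'|\le2\rho\Big\}\tag{6}$$
*meets $O\big((a/\Delta)(h/\rho)^{d-1}\log(2+M/a)\big)$ cubes of the $\rho$-grid.*

Proof:

Define
$$I(y)=\sum_{i=1}^d\frac{|\partial_iq(y)|}{a+|e(y)|}\,\mathbf 1\{|\partial_iq(y)|\ge2\eta\Delta/\rho\}.$$
On a line in direction $i$, the $i$-th indicator is supported on $O(1)$ intervals. On each of them $e$ is monotone, with $|\partial_ie|\ge|\partial_iq|/2$ almost everywhere. Inside the cube of side $7h$, each interval therefore contributes at most $4\log(1+M/a)$ to the line integral. So the integral of $I$ over that cube is $O(h^{d-1}\log(2+M/a))$.

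Let $Q$ be a grid cube that meets (6), and let $Q^+$ be the concentric closed cube of side $5\rho$. Then
$$g:=\max_{Q^+}|\nabla q|\ge\frac{\Delta}{16p^2\rho},\qquad |e|\lesssim a+\rho g\ \text{ on }Q^+.$$
By equivalence of norms on polynomials, the second derivatives of $q$ are $O(g/\rho)$ on $Q^+$. Hence, for some $i$, we have $|\partial_iq|\ge g/(2\sqrt d)\ge2\eta\Delta/\rho$ on a subset of $Q^+$ of volume $\gtrsim\rho^d$. On that subset,
$$I\gtrsim\frac{g}{a+\rho g}\gtrsim\frac{\Delta}{a\rho}.$$
The cubes $Q^+$ have bounded overlap and lie in the cube of side $7h$. Comparing with the integral bound gives the claim. ∎

## 4 Policy improvement with kernel smoothing

We now consider a one-period problem. States arrive independently from $\mu$. After a decision $u$, we observe a return $G\in[0,1/(1-\gamma)]$. Its conditional law depends only on $x^u$ and has mean $F(x^u)$, for an unknown $F\in\mathcal F$. The task is to find a nearly greedy policy for $F$ while keeping the gaps incurred along the way small.

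### 4.1 The smoother

Only differences of values affect a decision. Between nearby points, a difference can be estimated much more accurately than either value. We therefore choose the smoothing weights separately for each difference, using the minimax linear weights of Sacks & Ylvisaker (1978) and Donoho (1994).

Suppose we have observations $O_1,\dots,O_n$ with means $\Lambda_iF$, where each $\Lambda_i$ is a known finite combination of point evaluations. Define the *width*
$$w(y,y')=\min_{\omega\in\mathbb R^n}\Big\{\sup_{e\in\mathcal F}\Big|e(y)-e(y')-\sum_i\omega_i\Lambda_ie\Big|+\lambda|\omega|\Big\},\tag{7}$$
where $\lambda$ is a large constant times $\sqrt{\log T}$. With a minimizing $\omega$, we estimate $F(y)-F(y')$ by $\hat D(y,y')=\sum_i\omega_iO_i$.

Call $e\in\mathcal F$ *admissible* if $\sum_i(\Lambda_ie)^2\le\lambda^2$.

**Lemma 4.1 (Dual form of the width)** *$w(y,y')=\max\{e(y)-e(y'):e\text{ admissible}\}$.*

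Proof:

Since $\mathcal F$ is symmetric, the expression in braces in (7) is the maximum of
$$e(y)-e(y')-\sum_i\omega_i(\Lambda_ie-t_i)$$
over $e\in\mathcal F$ and $|t|\le\lambda$. The values of $e$ at the finitely many points involved range over a compact convex set, by the Arzelà–Ascoli theorem. The minimax theorem lets us minimize over $\omega$ first, which forces $\Lambda_ie=t_i$ for all $i$. ∎

### 4.2 The elimination routine

For each closed cube of the $(1/T)$-grid that can be reached from $x$, choose a decision that maximizes $C(x,u)$ subject to $x^u$ lying in that cube. These $O(T^d)$ decisions are the *candidates* at $x$. Since $F$ is Lipschitz, the best candidate has gap $O(1/T)$. Candidates and weights can be chosen measurably by the measurable maximum theorem. All other ties are broken in a fixed order.

By Taylor's theorem, we can fix a constant $\theta\in(0,1)$ such that the following hold for all $e\in\mathcal F$ and $\Delta,h\in(0,1]$. Here $q_e$ is the Taylor polynomial of $e$, of degree less than $\beta$, at the center of the cube.

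(T1) On a cube of side $\theta\Delta^{1/\beta}$, we have $|e-q_e|\le\Delta/(16p^2)$.

(T2) On a cube of side $3\theta h$, the function $e-q_e$ is $\eta h^{\beta-1}$-Lipschitz.

Every finite set $Y\subset\mathbb R^d$ contains a *spanner*. This is a set of at most $p$ points $y_l$ such that each $y\in Y$ has coefficients $|c_l|\le1$ with $q(y)=\sum_lc_lq(y_l)$ for all polynomials of degree less than $\beta$. To find one, take a basis of maximal volume among the vectors of monomials evaluated on $Y$, and apply Cramer's rule (Awerbuch & Kleinberg (2008)). Taking $q=1$ shows that $\sum_lc_l=1$.

The routine is shown in figure 1. It uses successive elimination, as in Perchet & Rigollet (2013). Its paired samples use a coin to observe a difference in one trial, as in Greenewald et al. (2017). The sets attached to a state are computed from stored data when that state is visited.

---

**Figure 1: Policy improvement by elimination, with $J$ stages**

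**Step 0:** For every $x$, let $\mathcal U_0(x)$ be the set of candidates and let $\Delta_0(x)=1$.

**Step 1:** Do for $j=0,\dots,J-1$, writing $Y_j(x)=\{x^u:u\in\mathcal U_j(x)\}$:

> **Step 1a.** Split $Y_j(x)$ along the grid of side $\theta\Delta_j(x)^{1/\beta}$ and take a spanner of each part. The union is the set of *design points* of $x$.
>
> **Step 1b.** For $i=1,\dots,2^j$, receive a state $x_i$ and draw two of its design points $y,y'$ independently and uniformly. Using decisions in $\mathcal U_j(x_i)$, take one of the following samples, each with probability $1/2$.
>
> *Single sample.* Move to $y$. Set $O_i=G$ and $\Lambda_ie=e(y)$.
>
> *Paired sample.* Draw a fair sign $\sigma$. Move to $y$ if $\sigma=1$ and to $y'$ otherwise. Set $O_i=\sigma G$ and $\Lambda_ie=(e(y)-e(y'))/2$.
>
> **Step 1c.** Form $w$ and $\hat D$ from the samples of this stage. Call $x$ *stalled* if $w(y,y')>\Delta_j(x)$ for some $y,y'\in Y_j(x)$. For a stalled state, keep $\mathcal U_j(x)$ and $\Delta_j(x)$ unchanged.
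>
> **Step 1d.** For any other state, fix $y_0\in Y_j(x)$ and give each $u\in\mathcal U_j(x)$ the score $C(x,u)+\hat D(x^u,y_0)$. Let $\mathcal U_{j+1}(x)$ contain the decisions within $2\Delta_j(x)$ of the top score. Set $\Delta_{j+1}(x)=\Delta_j(x)/2$.

**Step 2:** Return the policy that selects the first element of $\mathcal U_J(x)$.

---

We assume $2^J\le2T$, so that $\Delta_j(x)\ge1/(2T)$.

Call $x$ *sound at stage $j$* if, in all earlier stages,
$$|\hat D(y,y')-F(y)+F(y')|\le w(y,y')$$
for all pairs of post-decision states of its candidates. Given the earlier stages and the $\Lambda_i$, the $O_i$ are independent and bounded, with means $\Lambda_iF$. Hoeffding's inequality and a union bound over $O(T^{2d}\log T)$ events show that each fixed $x$ is sound at all stages with probability at least $1-1/T$.

At a sound state, the scores are within $\Delta_j(x)$ of the true objective, up to a common shift. Step 1d therefore retains the best candidate, and every retained decision is within $4\Delta_j(x)=8\Delta_{j+1}(x)$ of it. Hence there is a constant $K$ such that
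$$\Gamma_F(x,u)\le K\Delta_j(x)\quad\text{for all }u\in\mathcal U_j(x),\text{ if $x$ is sound at stage }j.\tag{8}$$

### 4.3 Convergence analysis

We must show that stalled states are rare. By lemma 4.1, each stalled state has an admissible function that is responsible for its large width. The next lemma shows that, among nearby states, one such function accounts for a fixed fraction of them. It is a standard type of rank argument (compare Alon (2009)).

**Lemma 4.2 (A large row)** *If an $N\times N$ matrix has rank at most $p$ and diagonal entries at least $t>0$, then some row has at least $N/(2p)$ entries of absolute value at least $t/p$.*

Proof:

Let $k$ be the largest number of such entries in a row. Join $i\ne l$ if entry $(i,l)$ or $(l,i)$ has absolute value at least $t/p$. This graph has average degree at most $2(k-1)$. By Turán's theorem it has an independent set of size at least $N/(2k)$. Any $p+1$ independent indices would give a strictly diagonally dominant submatrix, contradicting the rank bound. Thus $N/(2k)\le p$. ∎

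**Lemma 4.3 (Stalled states)** *Condition on the stages before $j$, and let $n=2^j$. Then*
$$\mathbb E\int\Delta_j(x)\,\mathbf 1\{x\text{ is sound and stalled at stage }j\}\,\mu(dx)\lessapprox n^{\alpha-1}.$$

Proof:

We drop the index $j$ and put $R=n^\alpha$.

*Classes of states.* Consider a sound state with $\Delta(x)=\Delta$. Put $s=\theta\Delta^{1/\beta}$ and $\delta=\Delta/(2p)$.

- If $\operatorname{diam}Y(x)>s$, call the state *wide*. Classify it by $\Delta$ and by the power of two $m$ such that $Y(x)$ meets at least $m$ and fewer than $2m$ cubes of the $s$-grid.
- Otherwise call it *narrow*. Classify it by $\Delta$ and by the number $\rho\in\{\sqrt\Delta,2\sqrt\Delta,4\sqrt\Delta,\dots\}$ with $\rho\le\max\{\operatorname{diam}Y(x),\sqrt\Delta\}<2\rho$.

There are $O(\log^2T)$ classes, all determined before the stage begins. Fix one, and let $\mathsf p$ be the expected $\mu$-measure of its stalled states. It suffices to prove $\Delta\mathsf p\lessapprox R/n$.

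*Reduction to design points.* If $x$ is stalled, some admissible $e$ has oscillation greater than $\Delta$ on $Y(x)$. By (T1), every value $e(y)$ with $y\in Y(x)$ is within $(p+1)\Delta/(16p^2)\le\Delta/4$ of the combination $\sum_lc_le(y_l)$ given by its spanner. Since $\sum_l c_l=1$ and $\sum_l|c_l|\le p$, the oscillation of $e$ on $Y(x)$ is at most $\Delta/2$ plus $p$ times its oscillation on the design points. So there are design points with
$$e(y)-e(y')>\delta.\tag{9}$$

*Leaving one sample out.* We use an exchangeability argument, as in Haussler et al. (1994). Draw $n+1$ independent samples $(x_i,\Lambda_i)$ according to step 1b. Call index $i$ *marked* if $x_i$ is in our class and is stalled when the widths are formed from the other $n$ samples. The expected number of marked indices is $(n+1)\mathsf p$.

For a marked index, we choose below a design point or pair and a function $e_i\in\mathcal F$ with
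$$\sum_{l\ne i}(\Lambda_le_i)^2\le\lambda^2.\tag{10}$$
We always take the first point or pair that qualifies. This choice depends on $x_i$ and the other samples, but not on $\Lambda_i$.

*Wide states.* Put $h=\Delta^{1/\beta}$, so that $1\le m\lesssim h^{-d}$. By (8), we may apply lemma 3.1 with $\theta^2\Delta$, $K/\theta^2$ and $s$ in place of $\Delta$, $K$ and $\rho$. Summing over the $O(s^{-d})$ reachable cubes counts each state at least $m$ times. Hence $m\mathsf p\lesssim\Delta/h^2$.

By (9) and symmetry, each marked index has a design point $y_i$ and a function $e_i$ satisfying (10) with $e_i(y_i)>\delta/2$. Keep the marked indices whose own sample is a single sample at $y_i$. Each is kept with conditional probability at least $1/(4pm)$.

Suppose $N$ kept points lie in one cube of the $s$-grid. The matrix with entries $q_{e_i}(y_l)$ has rank at most $p$, and by (T1) its diagonal entries are at least $\delta/4$. Lemma 4.2 and (T1) give an $i$ with $|e_i(y_l)|\ge\delta/(8p)$ for at least $N/(2p)$ indices $l$. Then (10) gives $N\lessapprox\Delta^{-2}$. Summing over cubes, $n\mathsf p/m\lessapprox h^{-d}\Delta^{-2}$. We have shown that
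$$\Delta\mathsf p\lessapprox\min\Big\{\frac{h^{2\beta-2}}m,\ \frac{m\,h^{-\beta-d}}n\Big\}.\tag{11}$$

If $h\le h_0$, the first term is at most $R/n$ by (3). The geometric mean of the two terms is $\Psi_n(h)/n$. This is at most $R/n$ if $h\in[h_0,h_1]$, and also if $h>h_1$ and $\beta\le d+2$. In the remaining case, $h>h_1$ and $\beta>d+2$, so
$$m\,h^{-\beta-d}\lesssim h_1^{-\beta-2d}\le h_1^{-(2\beta+d-2)}\le R.$$
This settles the wide classes.

*Narrow states.* Here $\sqrt\Delta\le\rho\le\Delta^{1/\beta}$. The slope that has to be resolved is $\Delta/\rho$, and we define $h$ by $h^{\beta-1}=\Delta/\rho$. Then
$$\rho\le\Delta^{1/\beta}\le h\le1,\qquad h^{2\beta-2}\le\Delta.$$
We prove three bounds:
$$\Delta\mathsf p\lesssim h^{2\beta-2},\tag{12}$$
$$\Delta\mathsf p\lessapprox\frac{h^{-d}}{n\Delta},\tag{13}$$
$$\Delta\mathsf p\lessapprox a\,h^{\beta-2}+\frac\Delta n\big(h^{-d}a^{-2}+a^{-d/\beta}\big)\qquad\text{for }\Delta\le a\le h^\beta.\tag{14}$$
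The first uses no data. The second uses deliberate changes of the decision, and the third uses the spread of the states.

For (12), use (8) and sum lemma 3.1 over the $O(\rho^{-d})$ reachable cubes of the $\rho$-grid. This gives $\mathsf p\lesssim\Delta/\rho^2$.

For the other two bounds, give each marked index a pair $(y_i,y_i')$ and a function $e_i$ satisfying (9) and (10). Call the cubes of the $\theta h$-grid *cells*; there are $O(h^{-d})$ reachable ones. Fix a cell $D$, and let $D^+$ be the concentric closed cube of side $3\theta h$. We have $|y_i-y_i'|\le\min\{2\rho,\theta h\}$, so $y_i\in D$ implies $y_i'\in D^+$.

Take any $N$ marked indices with $y_i\in D$. The matrix with entries $q_{e_i}(y_l)-q_{e_i}(y_l')$ has rank at most $p$. By (T2), its entries are within $2\eta\Delta\le\delta/(4p)$ of $e_i(y_l)-e_i(y_l')$. Its diagonal entries are therefore at least $\delta/2$. By lemma 4.2, there is an $i$ such that
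$$|q_{e_i}(y_l)-q_{e_i}(y_l')|\ge\frac\Delta{4p^2}\quad\text{and}\quad|e_i(y_l)-e_i(y_l')|\ge\frac\Delta{8p^2}\tag{15}$$
for at least $N/(2p)$ of the indices $l$.

To prove (13), keep the marked indices whose own sample is a paired sample at $(y_i,y_i')$. A narrow state has at most $2^dp$ design points, so each marked index is kept with conditional probability $\gtrsim1$. By (10) and (15), each cell contains $\lessapprox\Delta^{-2}$ kept indices. Thus $n\mathsf p\lessapprox h^{-d}\Delta^{-2}$.

To prove (14), keep instead the marked indices whose own sample is a single sample at $y_i$. Again each is kept with conditional probability $\gtrsim1$. For the cell $D$, fix a finite set $\mathcal N\subset\mathcal F$ such that every $e\in\mathcal F$ has a representative $\tilde e\in\mathcal N$ with
$$|e-\tilde e|\le a\ \text{ on }D,\qquad|q_e-q_{\tilde e}|\le\frac{\Delta}{16p^2}\ \text{ on }D^+.$$
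We can arrange that $\log|\mathcal N|\lessapprox h^da^{-d/\beta}$. Indeed, cut $D$ into $O(h^da^{-d/\beta})$ cubes on which Taylor's remainder is at most $a/4$. Round the Taylor coefficients at their centers, and at the center of $D$, to a small constant multiple of $\Delta$. Then choose one function for each resulting pattern.

For $\tilde e\in\mathcal N$, let $S(\tilde e)$ be the set of states in our class for which $Y(x)$ meets the set (6) formed with $\tilde e$ and $q_{\tilde e}$. Extend $\tilde e-q_{\tilde e}$ from $D^+$ to $\mathbb R^d$ by composing it with the projection onto $D^+$. By (T2), lemma 3.2 applies, with $M\lesssim1$. Combining it with lemma 3.1 gives
$$\mu(S(\tilde e))\lessapprox\frac a\Delta\Big(\frac h\rho\Big)^{d-1}\Delta\rho^{d-2}=\frac{a\,h^{d-1}}\rho.$$

Let $N$ be the number of kept indices in $D$, and take $i$ as in (15). By (10), at most $1+\lambda^2/a^2$ kept indices $l$ have $|e_i(y_l)|>a$. Every other index satisfying (15) has $x_l\in S(\tilde e_i)$. Hence
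$$\frac N{2p}\le1+\frac{\lambda^2}{a^2}+\max_{\tilde e\in\mathcal N}\#\{l:x_l\in S(\tilde e)\}.$$
The sets $S(\tilde e)$ are fixed before the stage, so these counts are binomial. A binomial variable $X$ satisfies $\mathbb E\exp X\le\exp(2\mathbb EX)$. By Jensen's inequality, the expected maximum is at most $\log|\mathcal N|$ plus twice the largest mean. Summing over cells,
$$n\mathsf p\lessapprox h^{-d}a^{-2}+a^{-d/\beta}+\frac{na}{h\rho},$$
which is (14).

It remains to combine the three bounds, using (3). If $h\le h_0$, then (12) suffices. If $h\ge h_1$, then (13) suffices because $\Delta\ge h^{2\beta-2}$. Bound (13) also suffices if $\Delta\ge h^{-d}/R$.

So suppose $h_0<h<h_1$ and $\Delta<h^{-d}/R$, and set $a=Rh^{2-\beta}/n$. If $a>h^\beta$, then $h^{2\beta-2}<R/n$ and (12) suffices. Otherwise, the inequality $R^2\ge\Psi_n(h)^2$ gives $a\ge h^{-d}/R>\Delta$, so (14) applies. Its terms satisfy
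$$a\,h^{\beta-2}=\frac Rn,\qquad\Delta h^{-d}a^{-2}\le\frac{h^{-d}}a\le R,\qquad\Delta a^{-d/\beta}\le\frac{(h^\beta a)^{-d/\beta}}R\le\frac{h_0^{-2d}}R\le R.$$
The last chain uses $h^\beta a=h^2R/n\ge h_0^{2\beta}$ and $R\ge h_0^{-d}$. ∎

We can now bound the gaps of all decisions that the routine may take.

**Theorem 4.1 (Mean error of policy improvement)** *Suppose assumption 2.1 and (4) hold, $F\in\mathcal F$ and $2^J\le2T$. For $0\le j\le J$, the routine in figure 1 satisfies*
$$\mathbb E\int\max_{u\in\mathcal U_j(x)}\Gamma_F(x,u)\,\mu(dx)\lessapprox2^{j(\alpha-1)}.$$
*In particular, its output has mean gap $\lessapprox2^{J(\alpha-1)}$, and the expected sum of the gaps it incurs is $\lessapprox2^{J\alpha}$.*

Proof:

Let $r_j$ be the expected integral of $\Delta_j$ over the states that are sound at stage $j$. These sets decrease with $j$, and $\Delta_j$ is halved unless the state is stalled. Lemma 4.3 gives
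$$r_{j+1}-r_j/2\lessapprox2^{j(\alpha-1)}.$$
Since $r_0=1$ and $\alpha>0$, it follows that $r_j\lessapprox2^{j(\alpha-1)}$. Now apply (8). States that are not sound contribute $O(1/T)$ by Fubini's theorem. Finally, stage $j$ takes $2^j$ decisions, at states independent of the earlier stages. Summing over $j$ gives the last claim. ∎

## 5 Approximate policy iteration with finite horizon rewards

We return to the Markov decision process. As in the third algorithm of Ma & Powell (2010), we evaluate the current policy by smoothing truncated returns around the post-decision state. The routine of figure 1 replaces the greedy update.

Let $H$ be the integer part of a large constant times $\log T$, so that
$$H\ge2\bar L,\qquad\gamma^H\le1/T,\qquad(1-1/L)^{\lfloor H/L\rfloor}\le T^{-3}.$$
The algorithm is given in figure 2. It follows a deterministic policy in all but one of every $2H+1$ periods.

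---

**Figure 2: Approximate policy iteration with elimination**

**Step 0:** Choose any policy $\pi_0$.

**Step 1:** Do for $k=0,1,\dots$, until $T$ periods have elapsed:

> **Step 1a.** Run figure 1 with $J_k=1+\lfloor k/H\rfloor$ stages. Obtain each sample as follows.
>
> > **Step 1a.1.** Follow $\pi_k$ for $H$ periods.
> >
> > **Step 1a.2.** Pass the current state $x_t$ to the routine and take its decision.
> >
> > **Step 1a.3.** Follow $\pi_k$ for $H$ more periods. Report $G=\sum_{i=1}^H\gamma^iC(x_{t+i},\pi_k(x_{t+i}))$.
>
> **Step 1b.** Let $\pi_{k+1}$ be the output of the routine.

---

**Theorem 5.1 (Regret of approximate policy iteration)** *Under assumptions 2.1 and 2.2, from any initial state, the algorithm in figure 2 satisfies*
$$R_T\lessapprox T^\alpha.$$
*The policy $\hat\pi$ of the last iteration started satisfies $\mathbb E\|V^{\hat\pi}-V^*\|_\infty\lessapprox T^{\alpha-1}$.*

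Proof:

Put $n_k=2^{J_k}$. Iteration $k$ lasts $(2H+1)(n_k-1)$ periods. Hence $O(\log^2T)$ iterations start before time $T$, each has $n_k\le2T$, and the last has $n_k\gtrsim T/H^2$. Gaps are nonnegative, so we may let the last iteration finish.

Condition on the history before iteration $k$. The mean of $G$ given the post-decision state is $F_k=Pf_k$, where $f_k$ is an expected truncated return with $0\le f_k\le1/(1-\gamma)$. Thus
$$F_k\in\mathcal F,\qquad\|F_k-\gamma V^{\pi_k}\|_\infty\lesssim1/T.$$
Given everything before step 1a.1, the state passed to the routine has a law within $T^{-3}$ of $\mu_{\pi_k}$ in total variation. The routine does not use the intervening states. The joint law of its states, decisions and returns is therefore within $2T^{-2}$ of that in the one-period problem with $F=F_k$ and $\mu=\mu_{\pi_k}$. This $\mu$ satisfies (4) by (2). The change of law alters the expectations in theorem 4.1 by $O(1/T)$.

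Write $\epsilon_k=\mathbb E\,\epsilon(\pi_k)$. Theorem 4.1, lemma 2.1 and $\nu\le L\mu_{\pi_k}$ give
$$\epsilon_{k+1}-(1-1/\bar L)\epsilon_k\lessapprox n_k^{\alpha-1}.$$
For $i\le k$ we have $n_k/n_i\le2\cdot2^{(k-i)/H}$. Also $(1-1/\bar L)2^{1/H}\le1-1/(2\bar L)$. Unrolling the recursion yields
$$\epsilon_k\lessapprox n_k^{\alpha-1}.\tag{16}$$
With lemma 2.1, this proves the second claim.

Consider a period $t\ge1$ in which $\pi_k$ is followed. The policy was fixed before $x_t$ was drawn, and the conditional law of $x_t$ is at most $L\nu$. By lemma 2.1, the expected gap is at most $L\epsilon_k$. In a period where the routine decides,
$$\Gamma^*(x,u)\le\Gamma_{F_k}(x,u)+2\|F_k-\gamma V^*\|_\infty\le\Gamma_{F_k}(x,u)+2L\epsilon(\pi_k)+O(1/T).$$
By theorem 4.1 and (16), iteration $k$ contributes $\lessapprox n_k^\alpha$ to the regret. Summing over $k$ proves the first claim. ∎

## 6 A matching lower bound

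We show that no algorithm has a smaller exponent, even with a quadratic cost of moving resources. The proof is Assouad's method, together with the observation that the information an algorithm collects is limited by its own regret (compare Shamir (2013)).

Take $\xi\in\{0,1\}$, $\mathcal U=[-2,2]^d$, $B=I$ and
$$C(x,u)=\tfrac12\big(1+\xi-\gamma c_0|u|^2\big),\tag{17}$$
where $c_0\le1/(4d)$ is a sufficiently small positive number depending only on $d$ and $\beta$.

**Theorem 6.1 (Lower bound)** *Let $L\ge1/(\gamma c_0)$. The model (17) satisfies assumption 2.1. For all large $T$ and every algorithm, there is a transition law satisfying assumption 2.2 under which $R_T\gtrsim T^\alpha$.*

Proof:

The first claim is immediate. We use transition laws in which the next $z$ has a fixed density $f\le2$ and, independently, the next $\xi$ equals 1 with probability $\frac12+c_0\phi(y)$. If $c_0\|\phi\|_\beta\le1/4$, then assumption 2.2 holds with $m_0=1$, taking $\nu$ to be the product of $f$ and a fair coin.

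Since $v^*(z,1)-v^*(z,0)=1/2$, the function $\gamma V^*$ equals $\gamma c_0\phi/2$ plus a constant. So $\Gamma^*$ is $\gamma c_0/2$ times the gap in the problem
$$\max_{y\in z+\mathcal U}\ \phi(y)-|y-z|^2.\tag{18}$$
We measure gaps and regret in the units of (18).

*The instances.* Take $n=T$ in (3) and any $h\in[h_0,h_1]$. Put
$$\kappa=\sqrt T\,h^{(5\beta+d-6)/2},\qquad\ell=h^{\beta-1}/\kappa,\qquad\Delta=\kappa\ell^2.$$
Then $h^{\beta-2}\le\kappa\le1$, $\ell\le h$, and
$$Th^{\beta-2}\Delta=h^{-d}/\Delta=\Psi_T(h).\tag{19}$$

Place $N\asymp h^{-d}$ disjoint cubes of side $h$ in $[0,1/4]^d$, with centers $y^1,\dots,y^N$. Let $\chi$ be smooth and supported in $(-\frac12,\frac12)^d$, with $\chi(y)=y_1$ on $[-\frac14,\frac14]^d$. For $\sigma\in\{\pm1\}^N$ and a small constant $\varepsilon\le1/4$, put
$$g_\sigma(y)=\varepsilon h^\beta\sum_k\sigma_k\,\chi\Big(\frac{y-y^k}h\Big),\qquad\phi_\sigma(y)=(1-\kappa)y_1^2+g_\sigma(y).$$
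We multiply $\phi_\sigma$ by a fixed smooth cutoff equal to 1 on the reachable set $[-2,3]^d$. The norms $\|\phi_\sigma\|_\beta$ are then bounded in terms of $d$ and $\beta$, and this determines $c_0$.

With $\tau(z)=(z_1/\kappa,z_2,\dots,z_d)$, the objective in (18) equals, up to a function of $z$,
$$-\kappa(y_1-\tau_1)^2-\sum_{i\ge2}(y_i-\tau_i)^2+g_\sigma(y).$$
The Hessian of $g_\sigma$ is $O(\varepsilon h^{\beta-2})$. For small $\varepsilon$, the objective is therefore $\kappa$-strongly concave. Denote its gap by $\Gamma_\sigma(z,y)$.

Define the strips
$$S_k=\{z:\ |\tau_1(z)-y^k_1|\le\ell/8,\ \ |z_i-y_i^k|\le h/8\text{ for }i\ge2\}.$$
They have equal volumes, with total volume $\asymp h^{\beta-2}$, and they lie in $\{z_1\le\kappa/4\}$. Let $f$ equal 1 on the strips, and spread the remaining mass uniformly on $\{z_1\ge1/2\}$.

*Information and regret.* For $z\in S_k$, the point $y^*=\tau(z)+\frac12\sigma_k\varepsilon\ell\,\mathbf e_1$ is feasible and lies where $g_\sigma$ is linear. It is a critical point of the objective, so
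$$\Gamma_\sigma(z,y)\ge\tfrac\kappa2|y-y^*|^2.\tag{20}$$
Also $|g_\sigma(y^*)|\le\varepsilon\Delta$, and $g_\sigma$ is $O(\varepsilon h^{\beta-1})$-Lipschitz. Since $h^{2\beta-2}=\kappa\Delta$, it follows that
$$g_\sigma(y)^2\lesssim\varepsilon^2\Delta^2\,\mathbf 1\{z_1<\kappa/2\}+\varepsilon^2\Delta\,\Gamma_\sigma(z,y).\tag{21}$$

Inequality (21) also holds when $z_1\ge\kappa/2$. In that case $\tau_1\ge1/2$, while $g_\sigma(y)\ne0$ forces $y_1\le1/4$. Replacing $y_1$ by $1/2$ is feasible and gains at least $\kappa/16-O(\varepsilon h^\beta)\ge\kappa/32$. On the other hand, $g_\sigma(y)^2\lesssim\varepsilon^2h^{2\beta}\le\varepsilon^2\kappa\Delta$.

We may assume that the regret is at most $\Psi_T(h)$ for every $\sigma$, since otherwise the desired bound already holds for this $h$. Let $\mathbb P_\sigma$ be the law of the history, and let $\sigma^k$ be $\sigma$ with its $k$-th sign reversed. The Bernoulli parameters lie in $[1/4,3/4]$ and the bumps have disjoint supports. The chain rule for relative entropy, (21) and (19) give
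$$\sum_k\mathrm{KL}(\mathbb P_\sigma\|\mathbb P_{\sigma^k})\lesssim\sum_{t<T}\mathbb E_\sigma\,g_\sigma(x_t^{u_t})^2\lesssim\varepsilon^2\big(1+Th^{\beta-2}\Delta^2+\Delta\Psi_T(h)\big)\lesssim\varepsilon^2N.$$
The term 1 covers the initial state. By Pinsker's inequality, for small $\varepsilon$ the total variation distances $\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k})$ average at most $1/2$ over $k$.

By (20), for $z\in S_k$ every decision satisfies $\Gamma_\sigma(z,y)+\Gamma_{\sigma^k}(z,y)\ge\varepsilon^2\Delta/4$. For $t\ge1$, the vector $z_t$ is independent of $\xi_t$ and of the earlier history. So the expected gaps incurred at time $t$ on the event $\{z_t\in S_k\}$, under $\sigma$ and under $\sigma^k$, sum to at least
$$\operatorname{vol}(S_k)\,\frac{\varepsilon^2\Delta}4\,\big(1-\mathrm{TV}(\mathbb P_\sigma,\mathbb P_{\sigma^k})\big).$$
Sum over $k$ and $t$, and average over $\sigma$. The average regret is $\gtrsim Th^{\beta-2}\Delta=\Psi_T(h)$. Choosing $h$ to attain the maximum in (3) completes the proof. ∎

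Remark: The two ends of $[h_0,h_1]$ represent different obstacles. At $h=h_0$ the objective is almost flat in one direction. There $\kappa=h^{\beta-2}$ and $\Delta=h^\beta$, so (21) holds for every $z$, and the same proof works with $f$ uniform on the cube. At $h=h_1$ we have $\kappa=1$. The objective is then uniformly strongly concave, and the difficulty comes from states that lie in thin strips.

Theorems 5.1 and 6.1 together give the result announced in the introduction.

**Corollary 6.1 (Minimax regret)** *For every $d\ge1$, $\beta\ge2$, $\gamma\in(0,1)$ and all sufficiently large $L$, the minimax regret over problems satisfying assumptions 2.1 and 2.2 is $T^\alpha$ up to a power of $\log T$, with $\alpha$ given by (1).*

## 7 Conclusion

We have found the minimax regret exponent for a nonparametric resource allocation model, and shown that approximate policy iteration around the post-decision state attains it. Diminishing returns in the known contribution make near ties rare. The noise in the state then reveals the slope of the value function except on thin sets, where some experimentation is needed. That remaining cost keeps the exponent above $2/5$ at every finite smoothness.

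The algorithm is designed to establish the exponent. It needs to know $\beta$ and works with $O(T^d)$ candidates per state, and we make no claim that it is computationally efficient. An efficient version is one direction for future research. A second is to allow constraints that couple the decision to the resource level, such as hard storage limits. A third is to find the exponent when the state density is also bounded below on the whole cube. Our results settle that case for $\beta\le d+2$ and leave it open for larger $\beta$.
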